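# The Right Reference for the Log-Variance Loss: The Query Complexity of Misspecified Variational Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

The log-variance loss can be optimised under any reference distribution, and it has been unclear how much this freedom is worth. We answer this question for exponential families on finite spaces, assuming only that the log-posterior is within $\varepsilon$ of the family in oscillation. For every such family, VarGrad with a suitable reference is optimal among all black-box inference algorithms, up to a polynomial factor in the number of density evaluations and constants in the tolerances. We then determine this number. For Ising models on $d$ spins it is $\exp(\Theta(\sqrt{\varepsilon d}))$, up to polynomial factors. For the worst family of dimension $k$ it is $\exp(\widetilde\Theta((k\varepsilon^2)^{1/3}))$. On a given graph, and for fixed $\varepsilon$, it is quasi-polynomial if and only if the treewidth is polylogarithmic. The lower bounds allow unlimited computation, and all rates also hold for posterior sampling and for estimating the marginal likelihood.

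## 1 Introduction

Approximating a distribution from evaluations of its unnormalised density is a basic task in Bayesian statistics and generative modelling. Variational inference (VI) approaches it by fitting a family $q_\phi(z)$ to the posterior $p(z\mid x)$ of a model $p(x,z)$.

Richter et al. (2020) showed that the leave-one-out score function estimator, which they call VarGrad, arises by differentiating the *log-variance loss*

$$
\mathcal L_r(q_\phi\,\|\,p)=\tfrac12\operatorname{Var}_r(f_\phi),\qquad f_\phi(z)=\log\frac{q_\phi(z)}{p(x,z)}. \tag{1}
$$

The reference distribution $r=q_\phi$ recovers the gradient of the Kullback–Leibler (KL) divergence. They left other references to future work. Such references have since become a standard defence against missed modes (Malkin et al., 2023; Sendera et al., 2024). Existing guarantees, however, assume that the reference covers the regions where the fit is wrong (Hu et al., 2026), and finding those regions is the main difficulty.

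In this paper, we ask which reference to use and what the best one achieves. We assume only that the variational family contains a good approximation of the posterior, and we count evaluations of $p(x,z)$.

We first show that choosing the reference is the whole problem. Every black-box inference algorithm defines a rule for choosing references, and VarGrad steps under that rule match the algorithm up to a polynomial overhead (Theorems 1 and 2).

We then construct good references and prove matching lower bounds (Theorem 3). An exact Ising posterior on $d$ spins is identified by $O(d^2)$ evaluations. If the posterior is only within a factor of two of an Ising model, then $e^{\Theta(\sqrt d)}$ evaluations are necessary and sufficient. Finally, we show that treewidth decides which graphical families escape this cost (Theorem 4).

## 2 Background

In this section, we fix the setting. Let $\mathcal Z$ be a finite set of any size, and let

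$$
\mathcal Q=\{q_\phi(z)\propto h(z)e^{\phi\cdot T(z)}:\phi\in\mathbb R^k\},\qquad \mathcal F=\{a+\phi\cdot T: a\in\mathbb R,\ \phi\in\mathbb R^k\},
$$

where $h>0$ and the differences $T(z)-T(z')$ span $\mathbb R^k$.

Our main examples have $\mathcal Z=\{\pm1\}^d$ and $h=1$. In the *Ising family* of a graph, $T$ lists the spins $z_i$ and the products $z_iz_j$ over the edges. In the *Boltzmann family of order $D$*, it lists all nonconstant multilinear monomials of degree at most $D$.

Write $\operatorname{osc}f=\max f-\min f$. A positive function $p(x,\cdot)$ is **$\varepsilon$-close** to $\mathcal Q$ if $\operatorname{osc}f_{\phi^*}\le\varepsilon$ for some $\phi^*$. Equivalently, some member of $\mathcal Q$ has log-variance loss at most $\varepsilon^2/8$ under every reference. There is no bound on $\phi^*$ and no restriction on the number of modes.

An algorithm knows $\mathcal Q$ and $\varepsilon>0$, may be randomised, and evaluates $p(x,z)$ at points that it chooses adaptively. Inside divergences, $p$ denotes the normalised posterior. For $0<\delta<1$, the algorithm solves **$(\varepsilon,\delta)$-inference** if, for every $\varepsilon$-close model, it returns

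1. a member $q\in\mathcal Q$ with $\mathrm{KL}(q\|p)\le\min\{2\varepsilon^2,4\varepsilon\}+\delta$, with probability at least $1-\delta$;
2. a number within $\delta$ of $\log p(x)$, with probability at least $1-\delta$;
3. a point whose law is within $\delta$ of the posterior in total variation.

Only the first error depends on the misspecification.

**Remark 1.** A one-sided bound on $q_{\phi^*}/p$ would not suffice. A posterior that is constant except for a very high spike at an unknown point of $\{\pm1\}^d$ satisfies such a bound for the mean-field family. Locating the spike takes $\Omega(2^d)$ evaluations.

For two samples $z,z'$, the VarGrad estimator is

$$
\widehat g_{\mathrm{VarGrad}}(\phi;z,z')=\tfrac12\big(f_\phi(z)-f_\phi(z')\big)\big(T(z)-T(z')\big). \tag{2}
$$

We normalise the coordinates as in Awerbuch and Kleinberg (2008). Choose pairs $(a_j,b_j)_{j\le k}$ that maximise $|\det(T(a_j)-T(b_j))_j|$, and take these differences as the standard basis. By Cramer's rule, every difference $T(z)-T(z')$ then lies in $[-1,1]^k$. This step uses no evaluations.

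Throughout, $c,C>0$ are constants that depend at most on $D$ and may change from line to line.

## 3 Revealing References and their Connection to VarGrad

In this section, we define the property that a reference needs (Section 3.1). We then show that it is both sufficient and necessary for inference (Section 3.2).

### 3.1 The Exploration Number

A perturbation $v\in\mathcal F$ of the log-density cannot be distinguished from misspecification at points where $|v|\le\varepsilon$. A good reference finds the remaining points whenever they carry appreciable mass.

**Definition 1.** For $v\in\mathcal F$, let $H_v=\{z:|v(z)|>\varepsilon\}$. A distribution $r$ is *$(\varepsilon,\lambda,\kappa)$-revealing at $q\in\mathcal Q$* if, for all $v\in\mathcal F$,

$$
\mathbb E_q\big[e^v\mathbf 1_{H_v}\big]\ge\lambda\quad\Longrightarrow\quad r(H_v)\ge1/\kappa .
$$

The *exploration number* $\kappa_{\mathcal Q}(\varepsilon,\lambda)$ is the least $\kappa\ge1$ for which every $q\in\mathcal Q$ has such a reference.

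We call the expectation on the left the *hidden mass* of $v$. The exploration number is at most $|\mathcal Z|$, is nonincreasing in $\lambda>0$, and does not involve the posterior.

### 3.2 VarGrad: Inference from a Revealing Reference

Let $R$ be a rule that assigns a reference $R(q)$ to each $q\in\mathcal Q$. Algorithm 1 draws a batch and applies (2) to its two most extreme points. The uniform distribution on these two points maximises the loss (1) among all references supported on the batch.

> **Algorithm 1.** VarGrad with reference rule $R$ and batch size $S$
>
> 1. Set $\phi_j=\log\frac{p(x,a_j)}{h(a_j)}-\log\frac{p(x,b_j)}{h(b_j)}$ for $j=1,\dots,k$.
> 2. Draw $S$ independent points from $\frac12\big(q_\phi+R(q_\phi)\big)$.
> 3. Let $z$ and $z'$ be the points with the largest and smallest values of $f_\phi$.
> 4. If $f_\phi(z)-f_\phi(z')\le2\varepsilon$, return $q=q_\phi$ and $\mu=\frac12\big(f_\phi(z)+f_\phi(z')\big)$.
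> 5. Otherwise set $\phi\leftarrow\phi-\frac1k\,\widehat g_{\mathrm{VarGrad}}(\phi;z,z')$ and go to step 2.

**Theorem 1** (a revealing reference suffices). *Let the model be $\varepsilon$-close, and let $R(q)$ be $(3\varepsilon/2,\lambda,\kappa)$-revealing at every $q\in\mathcal Q$. For $\delta>0$ and $0<\alpha<1$, put*

$$
B=\max\{\kappa,\ k\varepsilon/\delta,\ 2\},\qquad S=\lceil4B\log(2k^2/\alpha)\rceil .
$$

*Algorithm 1 stops after at most $2k+k^2S$ evaluations. With probability at least $1-\alpha$,*

$$
\mathrm{KL}(q\|p)\le\min\{2\varepsilon^2,4\varepsilon\}+\log(1+e^{3\varepsilon}\lambda)+\delta, \tag{3}
$$

*and the weights $\omega=e^{\mu}p(x,\cdot)/q$ and $\bar\omega=\min\{\omega,e^{2\varepsilon}\}$ satisfy*

$$
\mathbb E_q\bar\omega\ge\tfrac12e^{-\varepsilon},\qquad \mathbb E_q(\omega-\bar\omega)\le e^{\varepsilon/2}\lambda . \tag{4}
$$

*Consequently, Algorithm 1, followed by importance and rejection sampling with the weights $\bar\omega$, solves $(\varepsilon,\delta)$-inference with at most*

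$$
(2k/\delta)^Ce^{C\varepsilon}\,\kappa_{\mathcal Q}\big(3\varepsilon/2,\ \delta e^{-3\varepsilon}/4\big) \tag{5}
$$

*evaluations.*

*Proof.* See Appendix A.1.

**Theorem 2** (a revealing reference is necessary). *Consider any algorithm that makes at most $N$ evaluations.*

*(i) Suppose that, for every $2\varepsilon$-close model, it returns with probability at least $2/3$ a distribution $\widehat q$, not necessarily in $\mathcal Q$, with $\mathrm{KL}(\widehat q\|p)\le K$. Then*
$$\kappa_{\mathcal Q}(\varepsilon,4e^{2K})\le6(N+1).$$
*The same holds if it instead returns a number within $K$ of $\log p(x)$.*

*(ii) Suppose that, for every $2\varepsilon$-close model, it returns a point whose law is within $\delta\le1/4$ of the posterior in total variation. Then $\kappa_{\mathcal Q}(\varepsilon,4\delta)\le(N+1)/\delta$.*

*Proof.* See Appendix A.2.

The proof is constructive. To sample from $R(q)$, one runs the given algorithm with $q$ as its target and picks one of the points that it visits. This does not evaluate the true model.

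**Corollary 1** (optimality for every family). *Suppose that some algorithm attains $\mathrm{KL}\le K$ with probability at least $2/3$ on every $3\varepsilon$-close model, using $N$ evaluations. Then there is a reference rule for which Algorithm 1 attains $\mathrm{KL}\le2K+7\varepsilon+3$ with probability at least $2/3$ on every $\varepsilon$-close model, using $O\big(k^2(N+k\varepsilon+1)\log 2k\big)$ evaluations.*

*Proof.* Apply Theorem 2(i) at tolerance $3\varepsilon/2$. Then apply Theorem 1 with $\lambda=4e^{2K}$, $\delta=1$ and $\alpha=1/3$. ∎

## 4 Analytical Results

In this section, we estimate the exploration number. Section 4.1 gives worst-case rates, and Section 4.2 treats each graph individually. For an exponent $s$, we use the following two statements.

- **Upper bound $\mathsf U(s)$.** For every $\delta$, the method of Theorem 1 solves $(\varepsilon,\delta)$-inference with at most $(2k/\delta)^Ce^{Cs}$ evaluations.
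- **Lower bound $\mathsf L(s)$.** No algorithm with $1\le N<e^{cs}/(Ck)$ evaluations achieves any one of the following on all $\varepsilon$-close models: KL divergence at most $cs-1$ with probability $2/3$; error at most $cs-1$ in $\log p(x)$ with probability $2/3$; a sample within $1/4$ in total variation.

When both hold for large $s$, the transition is abrupt. Multiplying $\log N$ by a constant takes the error from order $s$ down to the accuracy of $(\varepsilon,\delta)$-inference.

### 4.1 Number of Evaluations

**Theorem 3.** *Let $0<\varepsilon\le k$ in (a), and $0<\varepsilon\le d$ in (b) and (c).*

*(a) Every $k$-dimensional exponential family satisfies $\mathsf U\big((k\varepsilon^2\log 2k)^{1/3}\big)$. For every $k$, some such family satisfies $\mathsf L\big((k\varepsilon^2)^{1/3}\big)$.*

*(b) For each fixed $D\ge2$, the Boltzmann family of order $D$ on $d$ spins satisfies both $\mathsf U(s)$ and $\mathsf L(s)$ with*
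$$s=(\varepsilon^2d^D)^{1/(D+2)}.$$
*In particular, $s=\sqrt{\varepsilon d}$ for the Ising family of the complete graph.*

*(c) Let $s=(\varepsilon^2d)^{1/3}$. The Ising family of every graph with $d$ vertices and maximum degree three satisfies $\mathsf U(s)$. For some such graph it satisfies $\mathsf L(s)$.*

*In (b) and (c), one can take $R(q)=\frac12(q+\mathrm{Unif})$.*

*Proof.* See Appendices A.3 and A.4.

The exponent in (a) balances two costs. With $N$ well-placed points, the log-density is determined everywhere up to roughly $\Delta=\varepsilon\sqrt{k/\log N}$. Any mode that is still missed then has probability at least of order $e^{-\Delta}$ under the current fit, so on-policy samples find it. Setting $\Delta=\log N$ gives $\log N=(k\varepsilon^2)^{1/3}$.

**Remark 2.** By (b), inference with fully connected Ising models takes polynomially many evaluations exactly when $\varepsilon=O(\log^2d/d)$.

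### 4.2 Dependence on the Graph

For graphs of small treewidth there is a much better reference. Fix a rooted tree decomposition in which each node has at most two children and the root bag is empty. The **clamped reference** at $q$ is sampled as follows:

1. Choose a node uniformly, and set the spins in its bag uniformly at random.
2. Draw the other spins of its subtree from $q$, conditionally on the bag.
3. Set all remaining spins to $+1$.

**Theorem 4.** *Let $\mathcal Q$ be the Ising family of a graph with $d$ vertices and treewidth $w$.*

*(a) With the clamped reference, $(\varepsilon,\delta)$-inference takes at most $2^we^{C\varepsilon}(2d/\delta)^C$ evaluations.*

*(b) There is a universal $\gamma>0$ such that $\mathsf L\big((\varepsilon^2w^\gamma)^{1/3}\big)$ holds for every graph and every $0<\varepsilon\le1$.*

*Proof.* See Appendix A.5.

**Corollary 2.** *Fix $0<\varepsilon\le1$ and $0<\delta\le1/4$. Along any sequence of graphs, $(\varepsilon,\delta)$-inference is possible with $\exp((\log d)^{O(1)})$ evaluations if and only if the treewidth is $(\log d)^{O(1)}$.*

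*Proof.* Sufficiency is Theorem 4(a). Necessity is the sampling part of Theorem 4(b), since $k\le d^2$. ∎

**Remark 3.** For bounded $w$ and $\varepsilon$, the method also runs in polynomial time. The junction tree algorithm samples the clamped reference. The determinant maximisation in Section 2 can be avoided by using monomials in $\{0,1\}$-valued variables. Finite differences estimate their coefficients to within $2\varepsilon$, which changes only the constants in Theorem 1.

The two most obvious references fail. The on-policy rule $R(q)=q$ is not revealing with any finite $\kappa$, even for one spin, because $q$ can give a state arbitrarily small probability. A fixed reference fails already on a chain, where Theorem 4 gives a polynomial bound.

**Proposition 1.** *Let $\mathcal Q$ be the Ising family of a path with $d>2\log8N$ vertices. Suppose that an algorithm chooses its $N$ points before seeing any values. Then, for some $2\varepsilon$-close model, with probability at least $3/8$ its output satisfies*

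$$
\mathrm{KL}(\widehat q\|p)\ge\varepsilon\sqrt{\frac{d}{2\log8N}}-\log3 .
$$

*Proof.* See Appendix A.6.

## 5 Related Work

The leave-one-out estimator is due to Salimans and Knowles (2014) and Kool et al. (2019). The log-variance loss is due to Nüsken and Richter (2021) and Richter et al. (2020). Salimans and Knowles (2013) interpreted VI for exponential families as regression, and Fawkes and Hartford (2026) construct off-policy losses for other divergences.

The main convergence guarantees for black-box VI assume log-concavity (Domke et al., 2023; Kim et al., 2025). Belloni et al. (2015) sample from nearly log-concave densities. For off-policy training, Hu et al. (2026) bound the KL error under a uniform coverage assumption. Foster et al. (2025) give exploration algorithms for linear softmax models in the realisable case. Our results need none of these assumptions.

The closest results concern misspecified linear bandits. Du et al. (2020) and Lattimore et al. (2020) use nearly orthogonal features to show that locating the maximum to within $O(\varepsilon)$ can take $e^{\Omega(k)}$ queries. The latter also obtain error $O(\varepsilon\sqrt k)$ from an optimal design. Chierichetti et al. (2015) study the uniform approximation of nearly linear functions on the cube. We use the same idea of hiding a bump below the misspecification level. The tensor power argument in Appendix A.3 is that of Barvinok (2014). To our knowledge, the rates in Theorem 3 are new. They show that inference has a much smaller worst-case cost than maximisation.

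Theorems 1 and 2 are in the spirit of the certificate characterisation of exact learning by Hegedűs (1995). The bound on the number of updates is the classical analysis of the relaxation method (Motzkin and Schoenberg, 1954). Our hard instances combine the codes of Spielman (1996), bias reduction by parities (Naor and Naor, 1993), and the list-decoding argument of Wootters (2013).

Chandrasekaran et al. (2008) used grid minors to show that large treewidth makes inference computationally hard, under complexity assumptions. Theorem 4(b) uses grid minors in the same way, but it is unconditional and concerns the number of evaluations.

## 6 Conclusions

We have shown that, for exponential families, the cost of black-box inference is the cost of a revealing reference for the log-variance loss. We have determined this cost, up to constants in the exponent, for Boltzmann families and for the worst sparse Ising family, and we have related it to treewidth on every graph.

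Outside Remark 3, the bounds count evaluations only, and sampling from $q_\phi$ may itself be computationally hard. The KL guarantee is stated in terms of $\varepsilon$ and does not assert that the exact KL minimiser is found. A factor $(\log k)^{1/3}$ remains in the exponent of Theorem 3(a). Families whose log-density is nonlinear in the parameters are not covered.

# Supplementary Material

## A Proof of Paper Results

### A.1 Proof of Theorem 1

Write $f_*=f_{\phi^*}$, so that $\operatorname{osc}f_*\le\varepsilon$.

**Number of rounds.** Step 1 estimates each $\phi_j^*$ to within $\varepsilon$, so initially $|\phi-\phi^*|^2\le k\varepsilon^2$. At an update, let $g=f_\phi(z)-f_\phi(z')>2\varepsilon$ and $u=T(z)-T(z')$. Then $|u|^2\le k$ and

$$
(\phi-\phi^*)\cdot u=g-\big(f_*(z)-f_*(z')\big)\ge g/2 .
$$

The update is $\phi\leftarrow\phi-gu/(2k)$. It decreases $|\phi-\phi^*|^2$ by at least

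$$
\frac{g^2}{2k}-\frac{g^2}{4k}>\frac{\varepsilon^2}{k}.
$$

There are therefore fewer than $k^2$ updates, and at most $k^2$ rounds. Since $|\phi-\phi^*|\le\varepsilon\sqrt k$ throughout, we always have

$$
\operatorname{osc}f_\phi\le(k+1)\varepsilon. \tag{6}
$$

**The stopping test.** Condition on the start of a round, and let $\bar r$ be its sampling distribution. Let $H$ be the set on which $f_\phi$ lies outside the range of the sampled values.

Let $t$ be the largest value with $\bar r(f_\phi\ge t)\ge1/(4B)$. If the mass above the sample maximum is at least $1/(4B)$, then every sample has missed $\{f_\phi\ge t\}$. This has probability at most $e^{-S/(4B)}$, and the same bound holds for the minimum. A union bound over the rounds shows that, with probability at least $1-\alpha$, the last round has $\bar r(H)<1/(2B)$. On this event,

$$
q(H)<1/B,\qquad R(q)(H)<1/B\le1/\kappa .
$$

**The weights.** Let $\xi=\log\omega=\mu-f_\phi$. Then $|\xi|\le\varepsilon$ outside $H$. Let $\mu_*$ be the midpoint of the range of $f_*$, and put

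$$
v=\xi+(f_*-\mu_*)=\log(q_{\phi^*}/q)+\mu-\mu_*\in\mathcal F .
$$

Since $|v-\xi|\le\varepsilon/2$, the set $\{|v|>3\varepsilon/2\}$ is contained in $H$. The reference is revealing, so the hidden mass of $v$ is less than $\lambda$. Moreover, $\xi>2\varepsilon$ implies $v>3\varepsilon/2$. Hence

$$
\mathbb E_q(\omega-\bar\omega)\le\mathbb E_q\big[e^\xi\mathbf 1_{\{\xi>2\varepsilon\}}\big]\le e^{\varepsilon/2}\lambda .
$$

Also $\mathbb E_q\bar\omega\ge e^{-\varepsilon}q(H^c)\ge e^{-\varepsilon}/2$. This proves (4).

**The divergence.** We have $\mathrm{KL}(q\|p)=\log\mathbb E_qe^\xi-\mathbb E_q\xi$. Let $\bar\xi$ be $\xi$ clipped to $[-2\varepsilon,2\varepsilon]$. By (4) and (6),

$$
\mathbb E_qe^\xi\le(1+e^{3\varepsilon}\lambda)\,\mathbb E_qe^{\bar\xi},\qquad \mathbb E_q(\bar\xi-\xi)\le k\varepsilon\,q(H)\le\delta .
$$

Hoeffding's lemma and the range of $\bar\xi$ give $\log\mathbb E_qe^{\bar\xi}-\mathbb E_q\bar\xi\le\min\{2\varepsilon^2,4\varepsilon\}$. This proves (3).

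**Sampling and the marginal likelihood.** Take $\lambda=\delta e^{-3\varepsilon}/4$ and $\alpha=\delta/4$, and use $\delta/2$ in the definition of $B$. Then (3) gives the first requirement of $(\varepsilon,\delta)$-inference. By (4),

$$
1\le\mathbb E_q\omega\,/\,\mathbb E_q\bar\omega\le1+\delta/2 .
$$

The posterior is proportional to $q\omega$, so the distribution proportional to $q\bar\omega$ is within $\delta/2$ of it in total variation. Rejection sampling from $q$ produces the latter with acceptance probability $e^{-2\varepsilon}\mathbb E_q\bar\omega\ge e^{-3\varepsilon}/2$. Thus $O(e^{3\varepsilon}\log(4/\delta))$ trials succeed with probability at least $1-\delta/4$.

Finally, $p(x)=e^{-\mu}\mathbb E_q\omega$. By the Chernoff bound, an average of $O(e^{3\varepsilon}\delta^{-2}\log(4/\delta))$ values of $\bar\omega$ determines $\log\mathbb E_q\bar\omega$ to within $\delta/2$, with probability at least $1-\delta/4$. Adding up the evaluations gives (5). ∎

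### A.2 Proof of Theorem 2

Fix $q\in\mathcal Q$ and run the algorithm on the model $p(x,\cdot)=q$. Let $z_1,\dots,z_N$ be its queries, padded if necessary. Depending on the task, let $z_{N+1}$ be a sample from $\widehat q$, an arbitrary point, or the returned point. Let $r$ be the law of $z_I$, with $I$ uniform on $\{1,\dots,N+1\}$. We show that $r$ is revealing.

Suppose that $v$ has hidden mass at least $\lambda$, and write $H=H_v$. Define a second model by

$$
p_v(x,z)=q(z)\exp\big(v(z)\mathbf 1_H(z)\big).
$$

Its log-ratio to $qe^v$ lies in $[-\varepsilon,\varepsilon]$, so it is $2\varepsilon$-close. It satisfies $p_v(x)\ge\lambda$ and $p_v(H^c\mid x)\le1/(1+\lambda)$.

Run the algorithm on both models with the same randomness. The runs coincide unless a query of the first run falls in $H$. Call the probability of this event $a$, and let $b=\mathbb P(z_{N+1}\in H)$. Then $a+b\le(N+1)\,r(H)$.

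(i) Let $\lambda=4e^{2K}$, and suppose that $a+b<1/6$. In the first run, Markov's inequality gives $\mathbb P(\widehat q(H)>1/2)\le2b$. So with probability more than $2/3$, the runs coincide and $\widehat q(H^c)\ge1/2$. By the data processing inequality, we then have

$$
\mathrm{KL}(\widehat q\|p_v)\ge\tfrac12\log(1+\lambda)-\log2>K,
$$

which contradicts the hypothesis.

For the marginal likelihood, the two true values of $\log p(x)$ differ by more than $2K$. Both runs succeed with probability at least $1/3$, and they coincide with probability more than $5/6$. These events are disjoint, which is again a contradiction. Hence $r(H)\ge1/(6(N+1))$.

(ii) Let $\lambda=4\delta\le1$, so that $p_v(H\mid x)\ge2\delta$. The second run returns a point of $H$ with probability at most $a+b$. Therefore $a+b\ge\delta$, and $r(H)\ge\delta/(N+1)$. ∎

### A.3 Proof of Theorem 3: Upper Bounds

Suppose that a distribution $\nu$ satisfies

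$$
\nu(H_v)<\eta\quad\Longrightarrow\quad\|v\|_\infty\le\Delta\qquad\text{for all }v\in\mathcal F. \tag{7}
$$

If $v$ has hidden mass at least $\lambda$, then either $\nu(H_v)\ge\eta$ or $q(H_v)\ge\lambda e^{-\Delta}$. The reference $\frac12(\nu+q)$ therefore gives

$$
\kappa_{\mathcal Q}(\varepsilon,\lambda)\le2\max\{1/\eta,\ e^\Delta/\lambda\}. \tag{8}
$$

In each case we prove (7), for every $\varepsilon>0$, with $\log(1/\eta)\le C(\log2k+s)$ and $\Delta\le C(\varepsilon+s)$. Since $\varepsilon\le Cs$ in the stated ranges, $\mathsf U(s)$ then follows from (5) and (8).

**(a)** We use the following form of the Kiefer–Wolfowitz (1960) theorem. For a space of functions on $\mathcal Z$ of dimension at most $M$, there is a set $X$ of at most $M^2$ points such that $\|P\|_\infty\le\sqrt M\max_X|P|$ for every $P$ in the space.

Apply this to the polynomials of degree at most $j$ in $T$, with

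$$
M=\binom{k+j}{j}\le\big(e(1+k/j)\big)^j.
$$

Taking $P=v^j$ shows that (7) holds for the uniform distribution on $X$, with $\eta=M^{-2}$ and $\Delta=\varepsilon\sqrt{e(1+k/j)}$. Let $\ell=\log(e(k+1))$ and $j=\lceil(k\varepsilon^2/\ell^2)^{1/3}\rceil$. Then

$$
\log M\le\ell+(k\varepsilon^2\ell)^{1/3},\qquad \Delta\le\sqrt e\,\big(\varepsilon+(k\varepsilon^2\ell)^{1/3}\big).
$$

**(b)** Let $\nu$ be uniform on the cube, and take all norms with respect to $\nu$. Split $v=\sum_{j\le D}v_j$ into homogeneous parts, and let $U_\rho v=\sum_j\rho^jv_j$.

The operator $U_\rho$ is a contraction on every $L^a$ for $0\le\rho\le1$. Interpolating at $D+1$ values of $\rho$ gives $\|v_j\|_a\le C\|v\|_a$. The inequality of Bonami (1970) states that $\|U_\rho v\|_b\le\|v\|_a$ when $b\ge a>1$ and $\rho^2\le(a-1)/(b-1)$. Applying it to each $v_j$ gives

$$
\|v\|_b\le C(b/a)^{D/2}\|v\|_a,\qquad b\ge a\ge2. \tag{9}
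$$

Every point has mass $2^{-d}$, so

$$
\|v\|_\infty\le2\|v\|_{d+a}\le C(1+d/a)^{D/2}\|v\|_a . \tag{10}
$$

For $v\ne0$, the Paley–Zygmund inequality applied to $|v|^a$, together with (9), gives

$$
\nu\big(|v|\ge\tfrac12\|v\|_a\big)\ge(1-2^{-a})^2\left(\frac{\|v\|_a}{\|v\|_{2a}}\right)^{2a}\ge e^{-Ca}. \tag{11}
$$

Thus $\nu(H_v)<e^{-Ca}$ implies $\|v\|_a\le2\varepsilon$. Take $a=2+s$. Since $\varepsilon(d/s)^{D/2}=s$, inequality (10) gives (7) with $\Delta\le C(\varepsilon+s)$.

**(c)** Greedy colouring partitions the edges into a bounded number of induced matchings. The part of $v_2$ carried by one matching is the conditional expectation of $v_2$ given the spins that the matching covers. Its $L^a$ norm is therefore at most $C\|v\|_a$.

This part is a linear form in at most $d$ independent signs, and so is $v_1$. Applying (10) with $D=1$ to each of these pieces, and using $|v_0|\le\|v\|_a$, gives

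$$
\|v\|_\infty\le C(1+d/a)^{1/2}\|v\|_a .
$$

Now use (11) as in (b), with $a=2+(\varepsilon^2d)^{1/3}$. ∎

### A.4 Proof of Theorem 3: Lower Bounds

An algorithm may query any point of the cube. We therefore need many ground states such that no point of the cube is correlated with more than a few of them.

**Lemma 1.** *For $1\le m\le n$, there is a circuit of at most $Cn$ two-input XOR gates, with $m$ inputs and $n$ outputs, that has the following property. Let $y_u\in\{\pm1\}^n$ be the output on input $u\in\{0,1\}^m$, written as signs. For every $y\in\{\pm1\}^n$, fewer than $n$ inputs $u$ satisfy*
$$|\langle y,y_u\rangle|>6\sqrt{nm}.$$

*Proof.* Say that a list of bits of the circuit has *bias at most $\beta$* if, on every nonzero input, the average of their signs lies in $[-\beta,\beta]$.

Spielman (1996) constructs linear codes of dimension $m$, length $O(m)$ and relative distance bounded away from zero, which are encoded by $O(m)$ XOR gates. Append as many zero bits as the code has coordinates. This gives a list of bias at most a universal constant $\beta_0\in(0,1)$.

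Given a list of bias at most $\beta\le\beta_0$, form $n'$ new bits, each the XOR of two independent uniform entries. On a nonzero input, the new signs are independent and have mean in $[0,\beta^2]$. By Hoeffding's inequality and a union bound over inputs, some choice has bias at most $\beta^2+2\sqrt{m/n'}$. For

$$
n'=\left\lceil\frac{16m}{(1-\beta_0)^2\beta^2}\right\rceil,
$$

this is at most $\theta\beta$, where $\theta=(1+\beta_0)/2<1$. Repeat with $\beta=\beta_0,\theta\beta_0,\theta^2\beta_0,\dots$ until the bound is at most $\sqrt{m/n}$. The layer sizes grow geometrically, so their sum is $O(n)$.

Now form the $n$ outputs, again as XORs of independent uniform pairs from the last list. For $a\in\mathbb R^{\{0,1\}^m}$ with $\|a\|_1\le1$, put $X_j(a)=\sum_ua_uy_u(j)$. By linearity of the circuit, $0\le\mathbb E[y_u(j)y_{u'}(j)]\le m/n$ for $u\ne u'$. Hence

$$
\mathbb E|X_j(a)|\le\big(\|a\|_2^2+m/n\big)^{1/2}.
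$$

Let $\sigma_j$ be independent uniform signs. Symmetrisation and the contraction principle (Ledoux and Talagrand, 1991) give

$$
\begin{aligned}
\mathbb E\sup_a\sum_j\big(|X_j(a)|-\mathbb E|X_j(a)|\big)
&\le2\,\mathbb E\sup_a\sum_j\sigma_jX_j(a)\\
&=2\,\mathbb E\max_u|\langle\sigma,y_u\rangle|\\
&\le2\sqrt{2n\log2^{m+1}}\le4\sqrt{nm}.
\end{aligned}
$$

Fix outputs for which the supremum on the left is at most $4\sqrt{nm}$. Suppose that $n$ inputs violate the claim for some $y$. Put $a_u=\operatorname{sign}\langle y,y_u\rangle/n$ on these inputs, and $a_u=0$ elsewhere. Then

$$
6\sqrt{nm}<\sum_j|X_j(a)|\le\sqrt{n(1+m)}+4\sqrt{nm}<6\sqrt{nm},
$$

a contradiction. ∎

We say that a graph *carries the circuit* if some Ising energy on it has exactly $2^m$ minimisers $z_u$, indexed by the inputs, and there are $n$ designated spins $y(z)$ with $y(z_u)=y_u$.

In $\{0,1\}$ notation, a gate is an equation $b_1\oplus b_2\oplus b_3=0$. Give it a new bit $b_4$ and the quadratic penalty

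$$
(b_1+b_2+b_3-2b_4)^2. \tag{12}
$$

The penalty can vanish only when the equation holds, and it then determines $b_4$. Summing these penalties shows that some graph with $O(n)$ vertices and edges carries the circuit.

If a minor of $G$ carries the circuit, then so does $G$. To see this, put each field on a vertex of the corresponding branch set, and each coupling on an edge between the corresponding branch sets. Then add sufficiently strong penalties that force agreement within each branch set and fix all unused spins.

**Lemma 2.** *Suppose that $\mathcal Q$ contains the Ising family of a graph that carries the circuit, and that $\mathcal F$ contains all polynomials of degree at most $D$, where $D\ge1$. If $n>36m$ and $\varepsilon\,(n/(36m))^{D/2}\ge3m$, then*
$$\kappa_{\mathcal Q}(\varepsilon,e^m)\ge2^m/n.$$

*Proof.* At a low enough temperature, the energy defines a member $q\in\mathcal Q$ with $q(z_u)\ge2^{-m-1}$ for all $u$. Let

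$$
v_u(z)=\varepsilon\left(\frac{\langle y(z),y_u\rangle}{6\sqrt{nm}}\right)^{D}\in\mathcal F .
$$

The assumptions give $z_u\in H_{v_u}$ and $v_u(z_u)\ge3m$. So each $v_u$ has hidden mass at least $2^{-m-1}e^{3m}\ge e^m$.

By Lemma 1, every point lies in fewer than $n$ of the sets $H_{v_u}$. For every reference $r$, some $u$ therefore has $r(H_{v_u})<n2^{-m}$. ∎

We now deduce the lower bounds. Suppose that $n\le k$ and $\varepsilon\le Cn$, and put $s=(\varepsilon^2n^D)^{1/(D+2)}$. For a small enough constant $c_1$, the choice $m=\lfloor c_1s\rfloor$ meets the conditions of Lemma 2 at tolerance $\varepsilon/2$, provided that $m\ge1$. Hence

$$
\kappa_{\mathcal Q}(\varepsilon/2,\ e^{cs})\ge e^{cs}/(Ck).
$$

By Theorem 2 and monotonicity in $\lambda$, this implies $\mathsf L(s)$ after adjusting the constants. When $s$ is bounded, $\mathsf L(s)$ is vacuous for large $C$, so the cases $m=0$ and $n=0$ need no argument.

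For **(b)**, take $n=\lfloor d/C\rfloor$. The complete graph carries the circuit, and $D\ge2$.

For **(c)**, replace each vertex of the carrying graph by a path with one vertex for each incident edge. The result has $O(n)$ vertices and maximum degree three, and it contains the original graph as a minor. Pad it with isolated vertices, and take $D=1$ and $n=\lfloor d/C\rfloor$.

For **(a)**, use the graph of (c) with $d=\lfloor k/3\rfloor$. Its Ising family has dimension at most $5d/2$. Add isolated vertices until the dimension is exactly $k$. ∎

### A.5 Proof of Theorem 4

**(a)** The tree decomposition can be chosen with $\tau=O(d)$ nodes and bags $B_t$ of size at most $w+1$. Let $V_t$ be the union of the bags in the subtree of $t$. Let $\pi_tz$ agree with $z$ on $V_t$ and equal $+1$ elsewhere.

Fix $q\in\mathcal Q$ and $v\in\mathcal F$, and let $q'\propto qe^v$. Define

$$
E_t=\{z:|v(\pi_tz)|\le\varepsilon\},
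$$

so that $E_{\mathrm{root}}=H_v^c$. Let $r$ be the clamped reference, and put $\eta=\tau2^{w+1}r(H_v)$. By the definition of $r$,

$$
q(E_t^c\mid z_{B_t}=b)\le\eta\qquad\text{for all }t\text{ and }b. \tag{13}
$$

Assume that $\eta\le1/4$. Fix a node $t$, and let $A_t$ be the intersection of the events $E_{t'}$ over its children $t'$. For a leaf, $A_t$ is the whole space. We make two observations.

First, for a child $t'$, condition further on $z_{B_{t'}}$ and use the Markov property and (13). This gives $q(E_{t'}^c\mid z_{B_t}=b)\le\eta$. Hence $q(A_t\mid z_{B_t}=b)\ge1/2$.

Second, the sets $V_{t'}\setminus B_t$ partition $V_t\setminus B_t$, and all neighbours of $V_{t'}\setminus B_t$ lie in $V_{t'}$. Each term of $v$ that involves $V_{t'}\setminus B_t$ thus takes the same value at $\pi_tz$ and at $\pi_{t'}z$. It follows that

$$
v(\pi_tz)-\sum_{t'}v(\pi_{t'}z)
$$

depends only on $z_{B_t}$. So $v(\pi_tz)$ has oscillation at most $4\varepsilon$ on $A_t\cap\{z_{B_t}=b\}$.

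Both $q$ and $q'$ are Markov on the graph. The ratio of their conditional laws of $z_{V_t}$ given $z_{B_t}=b$ is therefore proportional to $e^{v(\pi_tz)}$. This ratio has conditional mean one under $q$, so the two observations show that it is at most $2e^{4\varepsilon}$ on $A_t$. Using (13) and averaging over $b$, we get

$$
q'(E_t^c\cap A_t)\le2e^{4\varepsilon}\eta .
$$

If $E_{\mathrm{root}}$ fails, there is a node at which $E_t$ fails and $A_t$ holds. Therefore

$$
q'(H_v)\le2\tau e^{4\varepsilon}\eta .
$$

The hidden mass of $v$ equals $\mathbb E_q[e^v\mathbf 1_{H_v^c}]\,q'(H_v)/q'(H_v^c)$, and the first factor is at most $e^\varepsilon$. For $\lambda\le1$, the hidden mass is thus less than $\lambda$ whenever $\eta<\lambda/(4\tau e^{5\varepsilon})$. This proves

$$
\kappa_{\mathcal Q}(\varepsilon,\lambda)\le8\tau^22^we^{5\varepsilon}/\lambda,
$$

and the claim follows from (5).

**(b)** We first show that a planar graph with $O(n^2)$ vertices carries the circuit of Lemma 1.

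Draw the incidence graph of the bits and gate equations in the plane, with $O(n^2)$ crossings. Subdivide its edges by copies of the bits, joined by equality constraints. At a crossing, four copies $a,b,a',b'$ occur in this cyclic order, and we must enforce $a'=a$ and $b'=b$. Following McColl (1981), introduce a bit $t$ and replace the two crossing constraints by

$$
a\oplus b\oplus t=0,\qquad b\oplus t\oplus a'=0,\qquad a\oplus t\oplus b'=0 .
$$

These equations determine $t$ and are equivalent to the two equalities. Their incidence graph is a path through $a',b,a,b'$, with $t$ joined to the three equation nodes on it. It can therefore be drawn without crossings in place of the original crossing.

Now apply (12) to each equation, and the penalty $(a-a')^2$ to each remaining equality. This replaces each equation node by its auxiliary bit and joins its three neighbours in a triangle, which preserves planarity.

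Every planar graph on $M$ vertices is a minor of a square grid of side $O(M)$ (Robertson et al., 1994). Every graph of treewidth $w$ has a square grid minor of side $\Omega(w^{\gamma_0})$, for a universal $\gamma_0\in(0,1]$ (Chekuri and Chuzhoy, 2016). The given graph thus carries the circuit with $n=\lfloor w^{\gamma}/C\rfloor$, where $\gamma=\gamma_0/2$. The argument after Lemma 2, with $D=1$, completes the proof. ∎

### A.6 Proof of Proposition 1

Draw $y\in\{\pm1\}^d$ and $\sigma\in\{\pm1\}$ uniformly and independently. Let

$$
q_y(z)\propto\exp\Big(J\sum_{i<d}y_iy_{i+1}z_iz_{i+1}\Big),
$$

with $J$ so large that $q_y(y)=q_y(-y)\ge1/3$. Put $t=\sqrt{2d\log8N}<d$ and $v(z)=\varepsilon\langle y,z\rangle/t$. The model

$$
p_\sigma(x,z)=q_y(z)\exp\big(\sigma v(z)\mathbf 1_{H_v}(z)\big)
$$

is $2\varepsilon$-close, and $p_\sigma(x)\ge e^{\varepsilon d/t}/3$.

The query points are independent of $y$. By Hoeffding's inequality, they all avoid $H_v$ with probability at least $1-2Ne^{-t^2/(2d)}=3/4$. On this event, the output $\widehat q$ does not depend on $\sigma$. The two tilts cancel in the average, so

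$$
\frac12\sum_{\sigma}\mathrm{KL}(\widehat q\|p_\sigma)=\mathrm{KL}(\widehat q\|q_y)+\frac12\sum_\sigma\log p_\sigma(x)\ge\frac{\varepsilon d}{t}-\log3 .
$$

The claimed bound thus holds for at least one of the two signs, and hence with probability at least $3/8$ overall. Some fixed pair $(y,\sigma)$ attains this probability. ∎
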